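\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Upp}{\mathrm{Upp}}
\newcommand{\Schur}{\mathrm{Schur}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{An elementary proof of the Riemannian reformulation\\
of the nearest singular pencil problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A+\lambda B$ be an $n\times n$ complex (resp.\ real) pencil. Dopico,
Noferini and Nyman showed that a nearest singular pencil can be found by
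minimizing an explicit function over $SU(n)\times SU(n)$ (resp.\
$SO(n)\times SO(n)$). Their proof invokes the generalized Schur form in the
complex case and the real Kronecker canonical form in the real case. We replace
both by one short induction, which needs only a left and a right null vector of
a singular matrix. The assertions on minimum values and global minimizers are
proved in full. The original theorem also asserts that local minimizers
correspond. We show by a $2\times2$ example that this is false as stated, and we
prove a corrected version. The same induction, together with one explicit
perturbation, also simplifies the analysis of the problem with a prescribed
minimal index.
\end{abstract}

\noindent\textbf{Key words.} singular matrix pencil, matrix nearness problems,
generalized Schur form, deflation, local minimizers, minimal indices

\smallskip
\noindent\textbf{MSC codes.} 15A22, 15A18, 65F99, 65K10

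\section{Introduction}

Let $\F$ be $\R$ or $\C$. A square \emph{matrix pencil} over $\F$ is an
expression $A+\lambda B$ with $A,B\in\F^{n\times n}$, and it is \emph{singular}
when its determinant is the zero polynomial. A linear differential-algebraic
system whose pencil is singular does not have unique solutions, so it is useful
to know how small a perturbation can make a given pencil singular.

Byers, He and Mehrmann \cite{bhm} raised this question. It has since been
attacked with matrix differential equations \cite{glm}, structured optimization
\cite{db} and alternating least squares \cite{dddg}; see \cite{survey} for a
survey. Dopico, Noferini and Nyman, building on an idea of Noferini and Poloni
\cite{np}, turned it into the minimization of a function $f$ of two unitary or
orthogonal matrices. This reformulation, \cite[Theorem 3.4]{dnn} with its
extensions in \cite[Lemmas 3.7 and 6.1]{dnn}, is our subject.

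The substance of the theorem is that a singular pencil can be made upper
triangular by unitary transformations over its own field. Over $\C$, this is
deduced in \cite{dnn} from the generalized Schur form \cite{stewart}, and hence
from the existence of eigenvalues. That argument breaks down over $\R$, where
\cite{dnn} appeals instead to the real Kronecker canonical form. The real
triangular form had been obtained earlier by Stegeman
\cite[Section 2]{stegeman}, whose proof is the closest precedent we know. He
starts from the quasi-triangular form of Moler and Stewart \cite{ms} and then
removes its $2\times2$ diagonal blocks. Draisma \cite[Proposition 7]{draisma}
has a short proof, valid over both fields, that a singular pencil maps some
subspace into a smaller one. This produces a zero block, but leaves two
rectangular blocks to be reduced.

We prove the triangular form directly, for both fields at once, with no
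eigenvalues and no preliminary normal form. Deflating a null vector is a
standard step, found in the proof of the Schur form and in the staircase
algorithm of Van Dooren \cite{vd}. Our observation is that one can always
deflate at one of the two corners so that the remaining block is again
\emph{square and singular}. An induction then finishes the proof. To pass from
triangular forms to $f$ we use the projection argument of \cite{dnn,np}, which
we give in full.

One part of \cite[Theorem 3.4]{dnn} cannot be proved at its stated strength,
because it is false: a local minimizer of $f$ need not produce a locally nearest
singular pencil. We prove this implication for pencils that have normal rank
$n-1$ and no eigenvalues. The opposite implication holds for all pencils once
ties in the definition of $f$ are taken into account. That parametrizations can
create local minimizers is well known; see Levin, Kileel and Boumal \cite{lkb}.
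Optimality criteria for reformulations over unitary matrices are also given in
\cite[Theorem 4.13]{survey}. We have not compared them with ours, and we claim
no priority on this point.

Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:main} contains
the whole proof of the main theorem, and is independent of the later sections.
Section~\ref{sec:local} gives the counterexamples and the corrected local
statement. Section~\ref{sec:index} treats a prescribed minimal index, and
Section~\ref{sec:conclusion} concludes.

\section{The two minimization problems}\label{sec:problem}

We denote pencils by single letters. For $X=S+\lambda T$ of any size, put
$\|X\|^2=\|S\|_F^2+\|T\|_F^2$. We write $X(\mu)=S+\mu T$ for $\mu\in\C$ and
$X(\infty)=T$. The set of singular $n\times n$ pencils over $\F$ is
$\mathcal S_n$.

\begin{problem}\label{problem}
Given an $n\times n$ pencil $L=A+\lambda B$ over $\F$, minimize $\|L-X\|^2$ over
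$X\in\mathcal S_n$.
\end{problem}

Unitary matrices always have their entries in $\F$, so they are orthogonal when
$\F=\R$. Let $G$ be $U(n)$ or $SU(n)$ if $\F=\C$, and $O(n)$ or $SO(n)$ if
$\F=\R$. Let $\mathcal P_k$ be the map that sets to zero the $(k,k)$ entry of a
pencil and all the entries below the diagonal. For $Q,Z\in G$ define
\begin{align}
X_k(Q,Z)&=Q^*\,\mathcal P_k(QLZ)\,Z^*, \notag\\
f_k(Q,Z)&=\|L-X_k(Q,Z)\|^2=\sum_{i>j}\|(QLZ)_{ij}\|^2+\|(QLZ)_{kk}\|^2 .
\label{eq:fk}
\end{align}
Each $X_k(Q,Z)$ is singular, because $\mathcal P_k(QLZ)$ is triangular with a
zero on its diagonal. The second problem is to minimize over $G\times G$ the
objective function of \cite{dnn},
\[
f(Q,Z)=\min_{1\le k\le n}f_k(Q,Z).
\]
We call $X_k(Q,Z)$ a \emph{candidate} at $(Q,Z)$ if $f_k(Q,Z)=f(Q,Z)$. There is
only one candidate unless several diagonal entries of $QLZ$ tie for the smallest
norm. In the event of a tie, \cite{dnn} allows any of the candidates.

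\section{A proof for complex and real pencils}\label{sec:main}

\subsection{Triangularizing a singular pencil}

\begin{lemma}\label{lem:tri}
For every $X=S+\lambda T\in\mathcal S_n$ there are $Q,Z\in G$ such that $QXZ$ is
upper triangular.
\end{lemma}

\begin{proof}
It is enough to find unitary $Q$ and $Z$, since rescaling one row of $Q$ and one
column of $Z$ then makes their determinants $1$. We use induction on $n$, the
case $n=1$ being trivial. Let $n\ge2$. As $\det S=\det X(0)=0$, there are unit
vectors $v,w\in\F^n$ with $Sv=0$ and $w^*S=0$.

\emph{Case 1: $Tv\ne0$.} Take a unitary $Z$ with first column $v$, and a unitary
$Q$ with $QTv=ce_1$. Since $Xv=\lambda Tv$,
\begin{equation}\label{eq:top}
QXZ=\begin{bmatrix}c\lambda&*\\0&X'\end{bmatrix}.
\end{equation}
The block $X'$ is singular, because $c\lambda\det X'\equiv0$ and $c\ne0$.

\emph{Case 2: $Tv=0$.} Now $T^*w$ is orthogonal to $v$. Take a unitary $Z$ with
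first column $v$ such that $T^*w$ is a multiple of its last column, and a
unitary $Q$ with last row $w^*$. Since $w^*X=\lambda(T^*w)^*$, for some
$c\in\F$ we have
\begin{equation}\label{eq:bottom}
QXZ=\begin{bmatrix}X'&*\\0&c\lambda\end{bmatrix}.
\end{equation}
The block $X'$ is singular, because $Xv=0$ makes its first column zero.

In either case $X'\in\mathcal S_{n-1}$, and triangularizing $X'$ triangularizes
$X$.
\end{proof}

\subsection{Equivalence of the two problems}

Items 1 and 2 below are the assertions of \cite[Theorem 3.4]{dnn} on minimum
values and global minimizers, for all four groups $G$. Item 3 is the part of the
local assertion that holds with no condition on the pencils.

\begin{theorem}\label{thm:main}
Let $L$ be an $n\times n$ pencil over $\F$, let $Q_0,Z_0\in G$, and let $X_0$ be
any candidate at $(Q_0,Z_0)$.
\begin{enumerate}
\item The minimum in Problem~\ref{problem} and the minimum of $f$ are attained,
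and they are equal.
\item $(Q_0,Z_0)$ is a global minimizer of $f$ if and only if $X_0$ is a global
minimizer for Problem~\ref{problem}.
\item If every candidate at $(Q_0,Z_0)$ is a local minimizer for
Problem~\ref{problem}, then $(Q_0,Z_0)$ is a local minimizer of $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
The continuous function $f$ attains a minimum $m$ on the compact set
$G\times G$. Let $X\in\mathcal S_n$, and let $Q,Z\in G$ be any matrices that
make $QXZ$ upper triangular; they exist by Lemma~\ref{lem:tri}. The diagonal
entries of $QXZ$ have product zero, so $(QXZ)_{kk}=0$ for some $k$. Thus
$Q(L-X)Z$ agrees with $QLZ$ in every position counted in \eqref{eq:fk}, and
\begin{equation}\label{eq:bound}
\|L-X\|^2\ge f_k(Q,Z)\ge f(Q,Z)\ge m .
\end{equation}
On the other hand, $X_0$ is singular and $\|L-X_0\|^2=f(Q_0,Z_0)$. So $X_0$
attains the lower bound $m$ exactly when $(Q_0,Z_0)$ minimizes $f$. This proves
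items 1 and 2.

For item 3 we show that each $f_k$ is at least $f(Q_0,Z_0)$ near $(Q_0,Z_0)$. If
$f_k(Q_0,Z_0)>f(Q_0,Z_0)$, this holds by continuity. Otherwise $X_k(Q_0,Z_0)$ is
a candidate, hence a local minimizer, and it holds because $f_k=\|L-X_k\|^2$ and
$X_k$ is a continuous map into $\mathcal S_n$.
\end{proof}

\begin{remark}
Over $\C$ alone, the usual proof of the generalized Schur form is about as long
as that of Lemma~\ref{lem:tri}, but each of its steps needs a root of a
polynomial. The proof above builds $Q$ and $Z$ from finitely many null vectors
and orthonormal completions, and this is why the real case needs no further
argument.
\end{remark}

\section{Local minimizers}\label{sec:local}

\subsection{Two counterexamples}

It is asserted in \cite[Theorem 3.4]{dnn} that item 2 of Theorem~\ref{thm:main}
remains true with ``local'' in place of ``global''. The following examples are
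valid for all four groups $G$. The first refutes the ``only if'' direction, and
involves no tie.

\begin{example}\label{ex:spurious}
Let
\[
L=\begin{bmatrix}1&0\\ \lambda&2\end{bmatrix},\qquad
Y_t=\begin{bmatrix}0&0\\ t\lambda&2\end{bmatrix}.
\]
Then $f_1(I,I)=2$ and $f_2(I,I)=5$. Hence $f=f_1$ near $(I,I)$, and the only
candidate at $(I,I)$ is $Y_0$. If $z$ is the first column of $Z$, then
\[
f_1(Q,Z)=\|Lz\|^2=2|z_1|^2+4|z_2|^2\ge2,
\]
so $(I,I)$ is a local minimizer of $f$. However, $Y_t$ is singular and
$\|L-Y_t\|^2=1+(1-t)^2<2$ for $0<t<1$. Thus $Y_0$ is not a local minimizer for
Problem~\ref{problem}.
\end{example}

The second shows that ``every candidate'' in item 3 cannot be replaced by ``some
candidate''.

\begin{example}\label{ex:tie}
Let
\[
L=\begin{bmatrix}5&\lambda\\0&3+4\lambda\end{bmatrix},\qquad
X_0=\begin{bmatrix}0&\lambda\\0&3+4\lambda\end{bmatrix}.
\]
Here $f_1(I,I)=f_2(I,I)=25$, and $X_0$ is a candidate at $(I,I)$. The rows of
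$X_0$ are linearly independent over $\F$, and so are those of any nearby
singular pencil $X$. A triangular form $QXZ$ therefore has a nonzero last row,
and its zero diagonal entry is the first one. By \eqref{eq:bound}, with $z$ as
above,
\[
\|L-X\|^2\ge f_1(Q,Z)=25|z_1|^2+26|z_2|^2\ge25 .
\]
So $X_0$ is a local minimizer for Problem~\ref{problem}. But if $Q$ is the real
rotation with last row $(s,\sqrt{1-s^2})$, then
$f_2(Q,I)=25+s^2+8s\sqrt{1-s^2}<25$ for small $s<0$. Thus $(I,I)$ is not a local
minimizer of $f$.
\end{example}

\subsection{A corrected statement}

Call an $n\times n$ pencil $X$ \emph{nondegenerate} if $\rank X(\mu)=n-1$ for
all $\mu\in\C\cup\{\infty\}$; equivalently, $X$ has normal rank $n-1$ and no
eigenvalues. Such pencils are dense in $\mathcal S_n$, by Lemma~\ref{lem:tri}
and Theorem~\ref{thm:perturb} below. Their triangular forms persist under small
perturbations within $\mathcal S_n$. This is the openness property which,
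as explained in \cite{lkb}, prevents extra local minimizers.

\begin{lemma}\label{lem:stable}
Let $U$ be upper triangular and nondegenerate, and let $Y_j\in\mathcal S_n$ tend
to $U$. Then there are $Q_j,Z_j\in G$, tending to $I$, such that $Q_jY_jZ_j$ is
upper triangular for all large $j$.
\end{lemma}

\begin{proof}
Again unitary $Q_j,Z_j$ suffice, since the factors that correct their
determinants tend to $1$. We use induction on $n$, the case $n=1$ being trivial.
Let $n\ge2$. The entries $U_{11}$ and $U_{nn}$ are not both zero. Otherwise,
deleting the zero first column and the zero last row of $U$ would leave a square
pencil that is invertible on all of $\C\cup\{\infty\}$, and its determinant
would have degree $n-1\ge1$ and no root. Reflecting all the pencils in the
antidiagonal if necessary, we may assume $U_{11}\ne0$.

Let $\mu\in\F\cup\{\infty\}$ be the zero of $U_{11}$, so that $e_1$ spans
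$\ker U(\mu)$. Choose unit vectors $v_j\in\F^n$ with $Y_j(\mu)v_j=0$ and with
nonnegative first entry. Their only possible accumulation point is $e_1$, so
$v_j\to e_1$. Fix $\nu\in\F\setminus\{\mu\}$ and put
$u_j=Y_j(\nu)v_j/U_{11}(\nu)$, so that $u_j\to e_1$. Both coefficients of $Y_j$
are linear combinations of $Y_j(\mu)$ and $Y_j(\nu)$, and hence map $v_j$ to
multiples of $u_j$. For large $j$, the Gram--Schmidt process applied to
$(v_j,e_2,\dots,e_n)$ and to $(u_j,e_2,\dots,e_n)$ gives unitary matrices $V_j$
and $W_j$, tending to $I$, with
\[
W_j^*Y_jV_j=\begin{bmatrix}p_j&*\\0&Y_j'\end{bmatrix}
\longrightarrow\begin{bmatrix}U_{11}&*\\0&U'\end{bmatrix}=U .
\]
For large $j$ we have $p_j\ne0$, so $Y_j'$ is singular, and so is $U'$. Deleting
the first row of $U$ lowers its rank at any point by at most one. Hence $U'$ has
rank $n-2$ at every point, and the induction hypothesis applies to $Y_j'\to U'$.
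\end{proof}

\begin{theorem}\label{thm:local}
If $(Q_0,Z_0)$ is a local minimizer of $f$, then every nondegenerate candidate
$X_0$ at $(Q_0,Z_0)$ is a local minimizer for Problem~\ref{problem}. In
particular, the local equivalence stated in \cite[Theorem 3.4]{dnn} holds
whenever the candidate is unique and nondegenerate.
\end{theorem}

\begin{proof}
Let $Y_j\in\mathcal S_n$ tend to $X_0$, and apply Lemma~\ref{lem:stable} to
$Q_0Y_jZ_0\to Q_0X_0Z_0$. For large $j$, \eqref{eq:bound} and local minimality
give
\[
\|L-Y_j\|^2\ge f(Q_jQ_0,Z_0Z_j)\ge f(Q_0,Z_0)=\|L-X_0\|^2 .
\]
As the sequence was arbitrary, $X_0$ is a local minimizer. The last assertion
follows by combining this with item 3 of Theorem~\ref{thm:main}.
\end{proof}

\section{Singular pencils with a prescribed minimal index}\label{sec:index}

A \emph{minimal basis} of the kernel of a pencil in $\F(\lambda)^n$ is a basis
of polynomial vectors whose degrees have the least possible sum. These degrees
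are the \emph{right minimal indices} \cite{forney}. Fix $0\le k\le n-1$. As in
\cite{dnn}, let $\mathcal Q_n^k$ be the set of pencils having $k$ among their
right minimal indices, and let $\mathcal S_n^k$ consist of those that also have
normal rank $n-1$. Let $\Upp_n^{k+1}$ be the range of $\mathcal P_{k+1}$, and
put
\[
\Schur_n^{k+1}=\{X:\ QXZ\in\Upp_n^{k+1}\text{ for some }Q,Z\in G\}.
\]
Allowing all unitary $Q,Z$ gives the same set, by rescaling.

It is proved in \cite[Section 5]{dnn}, over $\C$, that $\Schur_n^{k+1}$ is the
closure of $\mathcal S_n^k$. That proof uses the Kronecker form for one
inclusion. For the other it uses three successive perturbations and Forney's
criterion for minimal bases. We use instead the deflations of
Lemma~\ref{lem:tri} and a single explicit perturbation, over either field. The
first step of the next proof is classical for a null vector of least degree
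\cite[Chapter XII]{gant}.

\begin{lemma}\label{lem:index}
$\mathcal Q_n^k\subseteq\Schur_n^{k+1}$.
\end{lemma}

\begin{proof}
Let $x=x_0+\dots+\lambda^kx_k$, with $x_k\ne0$, belong to a minimal basis for
$X=S+\lambda T$. With $x_{k+1}=0$, the equation $Xx=0$ says that $Sx_0=0$ and
$Sx_{i+1}=-Tx_i$ for $0\le i\le k$.

We first show that $x_0,\dots,x_k$ are linearly independent. The vectors
$y_j=\sum_{i>j}\lambda^{i-j-1}x_i$ satisfy $Xy_j=-Tx_j$ for $0\le j\le k$.
Suppose that $\sum_{j=r}^kc_jx_j=0$ with $c_r=1$. Then $r<k$, and
$y=\sum_{j=r}^kc_jy_j$ is a null vector of degree $k-r-1$ with leading
coefficient $x_k$. So $x$ lies in the $\F(\lambda)$-span of the null vectors $y$
and $x-\lambda^{r+1}y$, both of degree less than $k$. One of them can replace
$x$ in the basis, which contradicts minimality.

We now show by induction on $n$ that $X\in\Schur_n^{k+1}$ whenever $X$ has a
null vector $x$ of degree $k$ with independent coefficients. If $n=1$, then
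$k=0$ and $X=0$. Let $n\ge2$ and $v=x_0/\|x_0\|$. If $k=0$, then $Sv=Tv=0$, and
\eqref{eq:bottom} gives a leading block $X'$ with null vector $e_1$. Hence
$X'\in\Schur_{n-1}^1$. If $k\ge1$, use \eqref{eq:top}, whose block form needs
only $Sv=0$. Deleting the first entry of $Z^*x$ and dividing by $\lambda$ gives
a null vector of the trailing block $X'$, of degree $k-1$ and with independent
coefficients. Hence $X'\in\Schur_{n-1}^k$. In both cases
$X\in\Schur_n^{k+1}$.
\end{proof}

Let $N$ be the $n\times n$ matrix with ones on the superdiagonal and zeros
elsewhere, and put
\[
K=N+\lambda\,(I-e_{k+1}e_{k+1}^T)\in\Upp_n^{k+1}.
\]
This is the standard example of a generic singular pencil, with one right and
one left Kronecker block; compare \cite{waterhouse}. The next result contains
\cite[Theorem 5.3]{dnn}.

\begin{theorem}\label{thm:perturb}
Let $U\in\Upp_n^{k+1}$. For all but finitely many $\epsilon\in\F$, the pencil
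$U+\epsilon K\in\Upp_n^{k+1}$ is nondegenerate, has exactly one zero diagonal
entry, and has right minimal index $k$.
\end{theorem}

\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. We construct homogeneous polynomials
$h_1,h_2$ on $\Upp_n^{k+1}$, nonzero at $K$, such that $Y$ has the three
properties whenever $h_1(Y)h_2(Y)\ne0$. This suffices, because
$h_i(U+\epsilon K)$ is a polynomial in $\epsilon$ with leading coefficient
$h_i(K)$.

Let $p$ be the minor of $Y$ that omits row and column $k+1$; it is the product
of the other diagonal entries. Let $q$ be the minor that omits the last row and
the first column. Let $h_1(Y)$ be the resultant of $p$ and $q$, regarded as
binary forms of degree $n-1$. It is nonzero exactly when they have no common
zero in $\C\cup\{\infty\}$. In that case the singular pencil $Y$ is
nondegenerate, and $p\ne0$ because the form $q$ has a zero. For $Y=K$ we have
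$p=\lambda^{n-1}$ and $q=1$, so $h_1(K)\ne0$.

Every $Y\in\Upp_n^{k+1}$ has a nonzero null vector of degree at most $k$.
Indeed, $Y$ maps the vectors of degree at most $k$ supported on the first $k+1$
coordinates to vectors of degree at most $k+1$ supported on the first $k$
coordinates, and $(k+1)^2>k(k+2)$. The kernel of $K$ is spanned by
$(1,-\lambda,\dots,(-\lambda)^k,0,\dots,0)^T$, so $x\mapsto Kx$ is injective on
polynomial vectors of degree less than $k$. Let $h_2(Y)$ be a maximal minor of
the matrix of $x\mapsto Yx$ on this space, chosen with $h_2(K)\ne0$; take
$h_2=1$ if $k=0$. When $h_1(Y)h_2(Y)\ne0$, the kernel of $Y$ is one-dimensional
and the least degree of a nonzero polynomial vector in it is $k$.
\end{proof}

We now recover \cite[Corollary 5.6]{dnn} and the global part of
\cite[Theorem 5.8]{dnn}.

\begin{corollary}\label{cor:index}
We have $\Schur_n^{k+1}=\overline{\mathcal S_n^k}=\overline{\mathcal Q_n^k}$.
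The squared distance from $L$ to this set is the minimum of $f_{k+1}$. Moreover,
$X_{k+1}(Q_0,Z_0)$ is a nearest point of the set if and only if $(Q_0,Z_0)$
minimizes $f_{k+1}$.
\end{corollary}

\begin{proof}
Constant invertible factors preserve normal rank and minimal indices. Hence
Lemma~\ref{lem:index} and Theorem~\ref{thm:perturb} give
\[
\mathcal S_n^k\subseteq\mathcal Q_n^k\subseteq\Schur_n^{k+1}
\subseteq\overline{\mathcal S_n^k}.
\]
The set $\Schur_n^{k+1}$ is closed: if $Y_j\to Y$ and
$Q_jY_jZ_j\in\Upp_n^{k+1}$, then $QYZ\in\Upp_n^{k+1}$ for any accumulation point
$(Q,Z)$ of $(Q_j,Z_j)$. This proves the equalities. Finally,
$QXZ\in\Upp_n^{k+1}$ implies $\|L-X\|^2\ge f_{k+1}(Q,Z)$ as in \eqref{eq:bound},
with equality for $X=X_{k+1}(Q,Z)$. The other two assertions follow.
\end{proof}

\begin{remark}
If $X_{k+1}(Q_0,Z_0)$ is locally nearest to $L$ in $\Schur_n^{k+1}$, then
$(Q_0,Z_0)$ is a local minimizer of $f_{k+1}$, by continuity of $X_{k+1}$. The
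converse, also asserted in \cite[Theorem 5.8]{dnn}, is false. Take $n=3$, $k=1$
and $L=\diag(2,1,2\lambda)+\lambda e_2e_1^T$. If $q^*$ is the first row of $Q$
and $z$ is the last column of $Z$, then
\begin{align*}
f_2(Q,Z)&=\|L\|^2-\|q^*L\|^2-\|Lz\|^2+\|q^*Lz\|^2\\
&=2+2|q_2|^2-|z_1|^2+3|z_2|^2+\|q^*Lz\|^2 .
\end{align*}
Since $\|q^*Lz\|^2\ge|2\bar q_1z_1+\bar q_2z_2|^2\ge2|q_1z_1|^2-|z_2|^2$, we get
$f_2(Q,Z)\ge2=f_2(I,I)$ whenever $|q_1|^2\ge1/2$. So $(I,I)$ is a local
minimizer of $f_2$. However, $Y_t=\diag(2,0,2\lambda)+t\lambda e_2e_1^T$ lies in
$\Schur_3^2$, as one sees by reversing the order of its rows and columns. It
satisfies $Y_0=X_2(I,I)$ and $\|L-Y_t\|^2=1+(1-t)^2<2$ for $0<t<1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A square singular pencil can be deflated at one of its two corners so that a
square singular pencil remains. This gives the Riemannian reformulation of the
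nearest singular pencil problem, over $\R$ and $\C$ together, without the
generalized Schur theorem or the Kronecker form. The same two deflations locate
the zero diagonal entry that belongs to a minimal index. The global statements
of \cite{dnn} hold in full. The local ones need a correction: a local minimizer
of $f$ yields a locally nearest singular pencil when that pencil has normal rank
$n-1$ and no eigenvalues, but not in general.

\end{document}
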